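\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\Sf}{\mathbf S_f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\IPSA}{\textbf{(IPSA)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact range of inertia for proximal splitting\\
in bilevel equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial proximal splitting algorithm of Balhag, Mazgouri, Riahi
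and Th\'era for monotone bilevel equilibrium problems with a strongly monotone
upper level. Their strong convergence theorem allows nondecreasing inertial
parameters with limit $\alpha<(\sqrt3-1)/4$. Under the same conditions on steps
and penalties, we prove strong convergence for $\alpha\le\sqrt5-2$, and we show
that this bound is optimal. Suppose that $\alpha>\sqrt5-2$, that the inertial
parameters are positive, and that the ratios of consecutive steps and of
consecutive penalties tend to $1$. Then the iterates can diverge geometrically
on a smooth planar problem, and they can converge weakly to a non-solution on a
ball of a Hilbert space. For upper levels of linear growth the optimal bound is
$\alpha\le1/3$. For constant inertia, steps $n^{-\theta}$ and penalties with
consecutive ratios $1+O(1/n)$, we find for each $\alpha\in[0,1]$ exactly which
growth rates $\|x\|\log^a\|x\|$, $a\ge0$, of the upper level guarantee
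convergence in all Hilbert spaces.
\end{abstract}

\noindent\textbf{AMS classification:} 90C33; 49J40; 47H05; 65K15.

\section{Introduction}

Let $\K$ be a nonempty closed convex set in a real Hilbert space $\HH$. Two
bifunctions $f,g:\K\times\K\to\R$ define a bilevel equilibrium problem, which
asks for a point $u\in\Sf$ with
\begin{equation*}\tag{\textbf{BEP}}
g(u,y)\ge0\qquad\forall y\in\Sf .
\end{equation*}
The feasible set $\Sf$ is known only implicitly, as the set of those $x\in\K$
that solve the lower-level problem
\begin{equation*}\tag{\textbf{EP}}
f(x,y)\ge0\qquad\forall y\in\K .
\end{equation*}
We take $f$ monotone and $g$ strongly monotone. Selecting the solution of least
norm of a monotone variational inequality is a typical instance.

Moudafi \cite{Mou} approached (\textbf{BEP}) by applying the proximal method to
a varying combination of $f$ and $g$. Chbani and Riahi \cite{CR} placed a
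growing penalty $\beta_n$ on $f$. Balhag, Mazgouri and Th\'era \cite{BMT} then
added the inertial step of Alvarez and Attouch \cite{AA}, which gives
\begin{equation}\label{unsplit}
x_{n+1}=J^{\beta_nf+g}_{\lambda_n}\bigl(x_n+\alpha_n(x_n-x_{n-1})\bigr),
\end{equation}
where $J$ denotes the resolvent. As in \cite{AA}, their convergence theorems
allow any inertia below $1/3$.

The resolvent in \eqref{unsplit} couples the two levels. It can be replaced by a
product of two resolvents, an idea that goes back to Passty \cite{Pas} and was
adapted to penalization in \cite{ACP,CR}. Balhag, Mazgouri, Riahi and Th\'era
\cite{BMRT} proposed the inertial form of this method.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm:} Inertial Proximal Splitting Algorithm \IPSA
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Steps $\lambda_n>0$, penalties $\beta_n>0$,
inertial parameters $\alpha_n\in[0,1]$ and points $x_0,x_1\in\K$ are given.
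Write $\mu_n=\lambda_n\beta_n$.
\smallskip\hrule\smallskip
\noindent\textbf{Iterative step:} For $n\ge1$, compute
\begin{equation}\label{algo}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad
z_{n+1}=J^g_{\lambda_n}(y_n),\qquad
x_{n+1}=J^f_{\mu_n}(z_{n+1}).
\end{equation}
\hrule\medskip

By \cite[Theorem 3.4]{BMRT}, the iterates converge strongly to the solution if
$\lambda_n\to0$, $\sum\lambda_n=\infty$, $\liminf\mu_n>0$, and $\{\alpha_n\}$ is
nondecreasing with limit $\alpha<(\sqrt3-1)/4\approx0.183$. This is little more
than half of the range available for \eqref{unsplit}. We ask how much of the
loss is really caused by splitting.

The answer is that the optimal bound is $\sqrt5-2\approx0.236$, and that it is
attained. The bound $1/3$ is recovered, on any set $\K$, when the upper level
grows linearly. The passage from one bound to the other takes place on a
logarithmic scale. For steps $\lambda_n=n^{-\theta}$ and an upper level that
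grows like $\|x\|\log^a\|x\|$, it is governed by the exponent
\begin{equation}\label{astar}
a^*(\alpha,\theta)=
\begin{cases}
+\infty, & 0\le\alpha\le\sqrt5-2,\\
\theta/\max\{1,\,2(1-\theta)\}, & \sqrt5-2<\alpha<1/3,\\
\theta/\max\{1,\,4(1-\theta)\}, & \alpha=1/3,\\
0, & 1/3<\alpha\le1 .
\end{cases}
\end{equation}

The number $\sqrt5-2$ is already implicit in the theory of inertial fixed point
iterations. For $\eta$-averaged maps with a common fixed point, Maul\'en, Fierro
and Peypouquet \cite[Section 4.1]{MFP} give the sufficient condition
$\eta(1-\alpha+2\alpha^2)<(1-\alpha)^2$. A product of two resolvents has
$\eta=2/3$, and the condition becomes $\alpha<\sqrt5-2$. We borrow their energy,
which descends from \cite{AA}. Their theorems do not cover \eqref{algo}, because
the solution is in general not fixed by $J^g_{\lambda_n}$. Nor do they indicate
that the bound is necessary: since $\lambda_n\to0$, one of the two resolvents
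tends pointwise to the identity on $\K$. Later work treats a relaxed variant of
\IPSA{} \cite{MRT} and inertial penalty schemes with forward steps
\cite{QPS,BCCH}. We know of no earlier result showing that a bound on the
inertia of \IPSA{} is optimal. Rotations are the usual test for inertial methods
(see for example \cite{AP}). Our counterexamples use nonlinear rotations, whose
strength grows along the orbit fast enough to offset the decay of $\lambda_n$.

Section 2 fixes the terminology and the assumptions. Subsection 3.1 proves
strong convergence for $\alpha\le\sqrt5-2$, and for $\alpha\le1/3$ under growth
conditions (Theorem \ref{conv}). The lower bounds hold for every admissible
choice of parameters with
\[
\alpha_1>0,\qquad \lambda_{n+1}/\lambda_n\to1,\qquad \beta_{n+1}/\beta_n\to1 .
\]
Subsection 3.2 shows that $\sqrt5-2$ and $1/3$ are optimal already in the plane
(Theorem \ref{plane}). Subsection 3.3 shows that in infinite dimension
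$\sqrt5-2$ remains optimal when $\K$ is bounded (Theorem \ref{ball}).
Subsection 3.4 treats constant inertia, $\lambda_n=n^{-\theta}$ and
$\beta_{n+1}/\beta_n=1+O(1/n)$, and proves that the condition
$a<a^*(\alpha,\theta)$ is necessary and sufficient (Theorem \ref{class}).
Section 4 works out one case in numbers. Three technical lemmas are proved in
the Appendix.

\section{Notations and background}

\begin{definition}
We call $f:\K\times\K\to\R$ a \emph{monotone equilibrium bifunction} if, for all
$x,y,z\in\K$,
\begin{itemize}
\item[(i)] $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous;
\item[(ii)] $\limsup_{t\searrow0}f(tz+(1-t)x,y)\le f(x,y)$;
\item[(iii)] $f(x,y)+f(y,x)\le0$.
\end{itemize}
It is \emph{$\rho$-strongly monotone}, where $\rho>0$, if (iii) holds with
right-hand side $-\rho\|x-y\|^2$.
\end{definition}

\begin{lemma}[\cite{BO,CH}]\label{minty}
Let $f$ be a monotone equilibrium bifunction.
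\begin{itemize}
\item[(i)] A point $x\in\K$ lies in $\Sf$ if and only if $f(y,x)\le0$ for all
$y\in\K$. In particular, $\Sf$ is closed and convex.
\item[(ii)] For $x\in\HH$ and $\lambda>0$, exactly one point
$z=J^f_\lambda(x)\in\K$ satisfies $\lambda f(z,y)+\ip{z-x}{y-z}\ge0$ for all
$y\in\K$.
\end{itemize}
\end{lemma}

The operator associated with $f$ is
\[
A^f(x)=\{p\in\HH: f(x,y)\ge\ip p{y-x}\ \ \forall y\in\K\},\qquad x\in\K .
\]
If $x-z\in\lambda A^f(z)$, then $z=J^f_\lambda(x)$. A continuous monotone map
$T:\HH\to\HH$ defines the monotone equilibrium bifunction
$f_T(x,y)=\ip{Tx}{y-x}$ on $\HH\times\HH$, whose associated operator is $T$.

The letters $c$ and $C$ stand for positive constants that do not depend on $n$
and may change from line to line.

\subsection{Assumptions}

The first two assumptions are in force unless stated otherwise. Both are among
the hypotheses of \cite[Theorem 3.4]{BMRT}.
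\begin{itemize}
\item[(A)] $f$ and $g$ are monotone equilibrium bifunctions, $g$ is
$\rho$-strongly monotone, $\Sf\ne\emptyset$, and $A^g(x)\ne\emptyset$ for all
$x\in\K$.
\item[(P)] $\lambda_n\to0$, $\sum\lambda_n=\infty$, $\liminf\mu_n>0$, and
$\{\alpha_n\}\subset[0,1]$ is nondecreasing. Its limit is denoted by $\alpha$.
\end{itemize}
Under (A), the resolvent of the restriction of $g$ to $\Sf$ is a strict
contraction. Its fixed point is the unique solution $u$ of (\textbf{BEP}).

Put $\gamma(x)=\min\{\|p\|:p\in A^g(x)\}$, so that
$g(x,y)\ge-\gamma(x)\|y-x\|$. The next two conditions are assumed only where
they are named. In the first one, $a\ge0$.
\begin{itemize}
\item[(G$_a$)] $\gamma(x)\le C(1+\|x\|)\log^a(e+\|x\|)$ for all $x\in\K$.
\item[(S)] $\alpha_1>0$, $\lambda_{n+1}/\lambda_n\to1$ and
$\beta_{n+1}/\beta_n\to1$.
\end{itemize}

\begin{remark}
Strong monotonicity cannot simply be omitted, even without inertia. The
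classical example is $\K=\CC$, $f=0$, $g(x,y)=\ip{ix}{y-x}$ and $\alpha_n=0$.
Here $|x_{n+1}|^2=|x_n|^2/(1+\lambda_n^2)$. If $x_1\ne0$ and
$\sum\lambda_n^2<\infty$, the iterates stay away from the only solution $0$.
This example meets the hypotheses of the weak convergence statement
\cite[Theorem 3.3]{BMRT}, which therefore needs a further assumption. Our proofs
use no result of \cite{BMRT}.
\end{remark}

\section{The main results}

\subsection{Strong convergence analysis}

In this subsection we translate the problem so that $u=0$. This preserves
(G$_a$). Set
\[
d_n=x_n-x_{n-1},\quad v_n=y_n-z_{n+1},\quad w_n=z_{n+1}-x_{n+1},\quad
P_n=\ip{v_n}{z_{n+1}},\quad Q_n=\ip{w_n}{x_{n+1}},
\]
and note that $v_n+w_n=\alpha_nd_n-d_{n+1}$. Lemma \ref{minty}(ii) and
monotonicity give, for all $y\in\K$,
\begin{align}
\ip{v_n}{z_{n+1}-y}&\ge\lambda_n\bigl(g(y,z_{n+1})+\rho\|z_{n+1}-y\|^2\bigr),
\label{Rg}\\
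\ip{w_n}{x_{n+1}-y}&\ge\mu_nf(y,x_{n+1}).\label{Rf}
\end{align}
The choice $y=0$ yields
\begin{equation}\label{PQ}
Q_n\ge0,\qquad
P_n\ge\lambda_n\bigl(g(0,z_{n+1})+\rho\|z_{n+1}\|^2\bigr)
\ge\lambda_n\bigl(\tfrac\rho2\|z_{n+1}\|^2-C\bigr).
\end{equation}
Since $\|z_{n+1}\|^2=\|x_{n+1}\|^2+\|w_n\|^2+2Q_n=\ip{y_n}{z_{n+1}}-P_n$, we
also have
\begin{equation}\label{size}
\max\{\|x_{n+1}\|,\|w_n\|\}\le\|z_{n+1}\|\le\|y_n\|+\lambda_n\gamma(0).
\end{equation}

At the two critical values of $\alpha$, the usual dissipation term $\|d_n\|^2$
disappears from the energy inequality. Part (ii) of the next lemma takes its
place.

\begin{lemma}\label{energy}
Let $\alpha\le1/3$. There are numbers $V_n,D_n\ge0$ such that, for all large
$n$,
\begin{itemize}
\item[(i)] $c(\|x_n\|^2+\|d_n\|^2)\le V_n\le C(\|z_{n+1}\|^2+D_n)$ and
$V_{n+1}\le C(1+V_n)$;
\item[(ii)] $\|w_n\|^2\le|P_n|+C\bigl(D_n+\sqrt{D_n}\,\|z_{n+1}\|\bigr)$;
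\item[(iii)] $V_{n+1}\le V_n-D_n-2P_n+\delta_n(1+V_n)$, where
\[
\delta_n=\begin{cases}0,&\alpha\le\sqrt5-2,\\
Ct_n^2,&\sqrt5-2<\alpha<1/3,\\
Ct_n^{4/3},&\alpha=1/3,\end{cases}
\qquad t_n=\frac{\lambda_n\gamma(x_n)}{\sqrt{1+V_n}} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $\kappa\in\{\frac12,1\}$ define
\[
E_n^\kappa=\|x_n\|^2-\alpha_{n-1}\|x_{n-1}\|^2+\kappa(1-\alpha_{n-1})\|d_n\|^2 .
\]
With $t=\alpha_{n-1}$, this equals
$(1-t)\|x_n\|^2+2t\ip{x_n}{d_n}+(\kappa(1-t)-t)\|d_n\|^2$. The determinant of
this form is $\kappa(1-t)^2-t$. It is at least $1/32$ if $\kappa=\frac12$ and
$t\le\frac14$, or if $\kappa=1$ and $t\le\frac13$. In both situations
$E^\kappa_n$ is comparable to $\|x_n\|^2+\|d_n\|^2$. By \eqref{size},
\begin{equation}\label{crude}
\|z_{n+1}\|^2+\|x_{n+1}\|^2+\|d_{n+1}\|^2+\|v_n\|^2+Q_n\le C(1+E_n^\kappa).
\end{equation}
The quantity $\|y_n\|^2$ can be expanded in two ways:
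\begin{align*}
\|y_n\|^2&=\|x_{n+1}\|^2+\|v_n\|^2+\|w_n\|^2+2P_n+2Q_n\\
&=(1+\alpha_n)\|x_n\|^2-\alpha_n\|x_{n-1}\|^2+\alpha_n(1+\alpha_n)\|d_n\|^2 .
\end{align*}
Since $\alpha_{n-1}\le\alpha_n$, it follows that
\begin{equation}\label{basic}
\begin{split}
E^\kappa_{n+1}-E^\kappa_n\le{}&\alpha_n(1+\alpha_n)\|d_n\|^2
+\kappa(1-\alpha_n)\bigl(\|d_{n+1}\|^2-\|d_n\|^2\bigr)\\
&-\|v_n\|^2-\|w_n\|^2-2P_n-2Q_n .
\end{split}
\end{equation}

\medskip\noindent\underline{Case 1:} $\alpha\le\sqrt5-2$. Take $V_n=E_n^{1/2}$
and
\[
2D_n=(1-4\alpha_n-\alpha_n^2)\|d_n\|^2+\alpha_n\|d_{n+1}-d_n\|^2+\|v_n-w_n\|^2 .
\]
The first coefficient is nonnegative because $\alpha_n\le\sqrt5-2$. The
parallelogram law gives
\[
2\|v_n\|^2+2\|w_n\|^2=\|v_n-w_n\|^2+(1-\alpha_n)\|d_{n+1}\|^2
-\alpha_n(1-\alpha_n)\|d_n\|^2+\alpha_n\|d_{n+1}-d_n\|^2 .
\]
Inserting this in \eqref{basic} proves (iii). Part (ii) follows from
\[
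\|w_n\|^2=\ip{w_n}{z_{n+1}}-Q_n\le P_n+\|v_n-w_n\|\,\|z_{n+1}\| .
\]
By \eqref{size}, $\|d_{n+1}-\alpha_nd_n\|=\|v_n+w_n\|\le2\|z_{n+1}\|+\sqrt{2D_n}$.
Moreover, $\|d_n\|^2\le CD_n$ if $\alpha_n\le\frac15$, and
$\|d_{n+1}-d_n\|^2\le CD_n$ otherwise. Either way,
$\|d_n\|^2+\|d_{n+1}\|^2\le C(\|z_{n+1}\|^2+D_n)$. Together with
$\|x_n\|\le\|z_{n+1}\|+\|d_{n+1}\|$ and \eqref{crude}, this proves (i).

\medskip\noindent\underline{Case 2:} $\sqrt5-2<\alpha\le\frac13$. For large $n$
we have $\alpha_n\in[\frac15,\frac13]$. The vector $v_n$ need not be small,
since $y_n$ may lie outside $\K$. We therefore test \eqref{Rg} at $y=x_n\in\K$.
With $h_n=z_{n+1}-x_n=\alpha_nd_n-v_n$, we obtain
\begin{equation}\label{test}
\ip{v_n}{h_n}\ge-\lambda_n\gamma(x_n)\|h_n\| .
\end{equation}
As $w_n=h_n-d_{n+1}$, we have the two identities
\begin{align*}
\|w_n\|^2&=(1-\alpha_n)\|d_{n+1}\|^2-\tfrac{1-\alpha_n}{\alpha_n}\|h_n\|^2
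+\tfrac1{\alpha_n}\|\alpha_nd_{n+1}-h_n\|^2,\\
\|h_n\|^2&=\alpha_n^2\|d_n\|^2-\|v_n\|^2-2\ip{v_n}{h_n}.
\end{align*}
They combine to give
\begin{equation}\label{ident}
\begin{split}
\|v_n\|^2+\|w_n\|^2={}&(1-\alpha_n)\|d_{n+1}\|^2-\alpha_n(1-\alpha_n)\|d_n\|^2
+\tfrac{2(1-\alpha_n)}{\alpha_n}\ip{v_n}{h_n}\\
&+\tfrac1{\alpha_n}\bigl(\|v_n\|^2+\|v_n+\alpha_n(d_{n+1}-d_n)\|^2\bigr).
\end{split}
\end{equation}
Put $R_n=\|v_n\|^2+\|d_{n+1}-d_n\|^2+Q_n$. By \eqref{basic}, \eqref{test} and
\eqref{ident}, there is $c_0>0$ with
\[
E^1_{n+1}\le E^1_n-(1-3\alpha)\|d_n\|^2-2c_0R_n-2P_n+C\lambda_n\gamma(x_n)\|h_n\| .
\]
Take $V_n=E_n^1+c_0R_{n-1}$ and $2D_n=(1-3\alpha)\|d_n\|^2+c_0(R_n+R_{n-1})$.
Then
\begin{equation}\label{almost}
V_{n+1}\le V_n-2D_n-2P_n+Ct_n\sqrt{1+V_n}\,\|h_n\| .
\end{equation}

We next estimate the velocity. For $j\in\{n-1,n\}$, the vector
$w_j+(1-\alpha_j)d_{j+1}=\alpha_j(d_j-d_{j+1})-v_j$ has norm at most
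$C\sqrt{D_n}$, and $0\le Q_j\le CD_n$. Hence
\[
|\ip{d_{j+1}}{x_{j+1}}|\le C\bigl(D_n+\sqrt{D_n}\,\|x_{j+1}\|\bigr).
\]
Use these two bounds in
\[
\|d_{n+1}\|^2=\ip{d_{n+1}}{x_{n+1}}-\ip{d_n}{x_n}-\ip{d_{n+1}-d_n}{x_n},
\]
recall that $\|x_n\|\le\|z_{n+1}\|+\|d_{n+1}\|$, and absorb the term
$C\sqrt{D_n}\|d_{n+1}\|$ by Young's inequality. This bounds $\|d_{n+1}\|^2$ by
$C(D_n+\sqrt{D_n}\|z_{n+1}\|)$. Since $\|v_n\|^2+\|d_{n+1}-d_n\|^2\le CD_n$, we
get
\begin{equation}\label{vel}
\|d_{n+1}\|^2+\|d_n\|^2+\|w_n\|^2+\|h_n\|^2
\le C\bigl(D_n+\sqrt{D_n}\,\|z_{n+1}\|\bigr).
\end{equation}
Parts (i) and (ii) follow from \eqref{vel} and \eqref{crude}.

By \eqref{crude}, $D_n+\|z_{n+1}\|^2\le C(1+V_n)$. So \eqref{vel} gives
$\|h_n\|\le CD_n^{1/4}(1+V_n)^{1/4}$, and the last term of \eqref{almost} is at
most $D_n+Ct_n^{4/3}(1+V_n)$. If $\alpha<\frac13$, the definition of $D_n$ gives
the better bound $\|h_n\|\le C\sqrt{D_n}$, and that term is at most
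$D_n+Ct_n^2(1+V_n)$. This proves (iii).
\end{proof}

The next proof examines the indices at which the energy fails to decrease. It is
a variant of an argument of Maing\'e \cite{Mai}, also used in \cite{CR,BMRT}.

\begin{corollary}\label{cor}
Let $\alpha\le1/3$. For all large $n$,
\begin{equation}\label{drift}
V_{n+1}\le V_n+(\delta_n-c\lambda_n)(1+V_n)+C\lambda_n .
\end{equation}
If $\delta_n=o(\lambda_n)$, then $x_n\to0$ strongly.
\end{corollary}

\begin{proof}
By \eqref{PQ} and Lemma \ref{energy}(i),
$D_n+2P_n\ge D_n+\rho\lambda_n\|z_{n+1}\|^2-C\lambda_n\ge c\lambda_nV_n-C\lambda_n$.
This gives \eqref{drift}. Now let $\delta_n=o(\lambda_n)$. Then
$V_{n+1}\le(1-c\lambda_n)V_n+C\lambda_n$ for large $n$, so $\{V_n\}$, $\{x_n\}$
and $\{z_n\}$ are bounded.

Fix $\varepsilon>0$. We claim that there is $\eta>0$ such that
$V_{n+1}\le V_n-\eta\lambda_n$ for every large $n$ with $V_n\ge\varepsilon$.
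If not, Lemma \ref{energy}(iii) provides a subsequence along which
\[
V_n\ge\varepsilon\qquad\text{and}\qquad\limsup\,(D_n+2P_n)/\lambda_n\le0 .
\]
We work along this subsequence and may assume
$z_{n+1}\rightharpoonup\bar x\in\K$. From \eqref{PQ} we get $D_n\to0$,
$P_n\to0$ and
\begin{equation}\label{limsup}
\limsup\bigl(g(0,z_{n+1})+\rho\|z_{n+1}\|^2\bigr)\le0 .
\end{equation}
Lemma \ref{energy}(ii) gives $w_n\to0$, so $x_{n+1}\rightharpoonup\bar x$. Since
$\liminf\mu_n>0$, inequality \eqref{Rf} and weak lower semicontinuity give
$f(y,\bar x)\le0$ for all $y\in\K$. Thus $\bar x\in\Sf$, and
$\liminf g(0,z_{n+1})\ge g(0,\bar x)\ge0$. By \eqref{limsup}, $z_{n+1}\to0$.
Lemma \ref{energy}(i) then gives $V_n\to0$, a contradiction.

Since $\sum\lambda_n=\infty$, the claim implies that $V_N<\varepsilon$ for
arbitrarily large $N$. From such an index on,
$V_n\le\varepsilon+C\sup_{j\ge N}\lambda_j$, because $V_n$ can increase only
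when it is below $\varepsilon$, and then by at most $C\lambda_n$. Hence
$V_n\to0$.
\end{proof}

\begin{theorem}\label{conv}
Assume {\rm(A)} and {\rm(P)}. Every sequence generated by \IPSA{} converges
strongly to the solution of {\rm(\textbf{BEP})} in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha\le\sqrt5-2$;
\item[(b)] $\alpha\le1/3$ and {\rm(G$_0$)} holds;
\item[(c)] $\lambda_n=n^{-\theta}$ with $0<\theta\le1$, and {\rm(G$_a$)} holds
with $0\le a<a^*(\alpha,\theta)$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), $\delta_n=0$. In case (b), $t_n=O(\lambda_n)$, so
$\delta_n=o(\lambda_n)$. Corollary \ref{cor} applies to both.

In case (c) we may assume $\sqrt5-2<\alpha\le\frac13$. Let $k=2$ if
$\alpha<\frac13$ and $k=4$ if $\alpha=\frac13$, and put $k'=k/(k-1)$. With
$s_n=1+\log(1+V_n)$, condition (G$_a$) gives
$\delta_n\le C(\lambda_ns_n^a)^{k'}$. Lemma \ref{energy}(i) gives
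$s_{n+1}\le s_n+C$. Dividing \eqref{drift} by $1+V_n$, we find a constant $s_*$
such that, for large $n$,
\[
s_{n+1}\le s_n+C(\lambda_ns_n^a)^{k'}-c\lambda_n
\qquad\text{whenever }s_n\ge s_* .
\]
By Lemma \ref{boot}, $\{s_n\}$ is bounded. So
$\delta_n=O(\lambda_n^{k'})=o(\lambda_n)$, and Corollary \ref{cor} applies
again.
\end{proof}

\begin{remark}\label{finite}
The growth condition was used only at the points $x_n$. If $\K=\HH$ has finite
dimension, the everywhere defined monotone operator $A^g$ is bounded on bounded
sets. In that setting every \emph{bounded} sequence generated by \IPSA{} with
$\alpha\le1/3$ converges to the solution.
\end{remark}

\subsection{Divergence in the plane}

In each counterexample we choose the orbit first and then fit the bifunctions to
it. It suffices to do so for large $n$.

\begin{lemma}\label{tail}
Let $\K=\HH$ and $\alpha_1>0$, and let $A^f$ and $A^g$ have nonempty values.
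Suppose that points $x_n$, $z_{n+1}$ and $y_n=x_n+\alpha_n(x_n-x_{n-1})$ satisfy
\begin{equation}\label{incl}
y_n-z_{n+1}\in\lambda_nA^g(z_{n+1}),\qquad
z_{n+1}-x_{n+1}\in\mu_nA^f(x_{n+1})
\end{equation}
for all $n\ge N$. Then $\{x_n\}_{n\ge N-1}$ is the tail of a sequence generated
by \IPSA.
\end{lemma}

\begin{proof}
The inclusions \eqref{incl} imply \eqref{algo}. For $n=N-1,\dots,1$ in turn,
choose $z_{n+1}$ and then $y_n$ so that \eqref{incl} holds, and put
$x_{n-1}=x_n-(y_n-x_n)/\alpha_n$.
\end{proof}

We identify $\R^2$ with $\CC$. If $x_n=e^{n\sigma}$, then
$y_n=\Pi_{\alpha_n}(\sigma)x_{n+1}$, where
\begin{equation}\label{Pi}
\Pi_\alpha(\sigma)=(1+\alpha)e^{-\sigma}-\alpha e^{-2\sigma}
=1-(1-\alpha)\sigma-\frac{3\alpha-1}2\,\sigma^2+O(|\sigma|^3).
\end{equation}
The principal square root has the expansion
\begin{equation}\label{root}
\sqrt{\Pi_\alpha(\sigma)}=1-\frac{1-\alpha}2\,\sigma-\varepsilon_\alpha\sigma^2
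+O(|\sigma|^3),\qquad \varepsilon_\alpha=\frac{\alpha^2+4\alpha-1}8 .
\end{equation}
Note that $\varepsilon_\alpha>0$ exactly when $\alpha>\sqrt5-2$.

\begin{theorem}\label{plane}
Let the parameters satisfy {\rm(P)} and {\rm(S)}, with $\alpha>\sqrt5-2$. There
are $C^\infty$ maps $A,B:\R^2\to\R^2$ such that $g=f_A$ and $f=f_B$ satisfy
{\rm(A)} on $\K=\R^2$, and starting points for which $\|x_n\|\to\infty$
geometrically. Moreover:
\begin{itemize}
\item[(a)] if $\lambda_n=n^{-\theta}$, one can ensure {\rm(G$_\theta$)};
\item[(b)] if $\alpha>1/3$, one can take $A=\mathrm{Id}$, so that {\rm(G$_0$)}
holds.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{root}, for $\sigma=i\tau$ with $\tau>0$ small we have
\begin{equation}\label{choice}
|\Pi_\alpha(\sigma)-1|<1\qquad\text{and}\qquad\re\sqrt{\Pi_\alpha(\sigma)}>1 .
\end{equation}
By continuity we can fix $\sigma$ satisfying \eqref{choice} with $\re\sigma>0$.
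For large $n$ put
\[
x_n=e^{n\sigma},\qquad q_n=\sqrt{\Pi_{\alpha_n}(\sigma)}-1,\qquad
z_{n+1}=(1+q_n)x_{n+1}.
\]
Then $q_n\to q$ with $\re q>0$. Since $y_n=(1+q_n)^2x_{n+1}$,
\begin{equation}\label{share}
y_n-z_{n+1}=q_nz_{n+1},\qquad z_{n+1}-x_{n+1}=q_nx_{n+1}.
\end{equation}
We apply Lemma \ref{radial} twice, with
\begin{equation}\label{data}
(m_n,r_n)=(q_n/\lambda_n,\ |z_{n+1}|)\qquad\text{and}\qquad
(m_n,r_n)=(q_n/\mu_n,\ |x_{n+1}|).
\end{equation}
In both cases $m_{n+1}/m_n\to1$ by (S), $\re m_n\ge c|m_n|$, and
$\log(r_{n+1}/r_n)\to\re\sigma>0$. So \eqref{slow} holds. Call the two resulting
maps $A$ and $B$. The map $A$ is strongly monotone because
$\re q_n/\lambda_n\to\infty$, and $B0=0$. Thus (A) holds. By \eqref{share}, the
inclusions \eqref{incl} hold for large $n$, and Lemma \ref{tail} supplies the
starting points.

For (a), note that $|q_n/\lambda_n|\le Cn^\theta\le C\log^\theta|z_{n+1}|$ and
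use Lemma \ref{radial}(ii).

For (b), expansion \eqref{Pi} allows us to choose $\sigma$ with $\re\sigma>0$ and
$\re\Pi_\alpha(\sigma)>1$. Put $x_n=e^{n\sigma}$ and
$z_{n+1}=y_n/(1+\lambda_n)$. The first inclusion in \eqref{incl} holds with
$A=\mathrm{Id}$. Also $z_{n+1}=(1+q_n)x_{n+1}$, where now
$q_n\to\Pi_\alpha(\sigma)-1$. This limit has positive real part, so $B$ is
obtained as before.
\end{proof}

Under (S), therefore, neither of the bounds in Theorem \ref{conv}(a),(b) can be
increased. We make no claim of necessity for parameters that violate (S).

\begin{remark}
The further standing assumptions of \cite{BMRT} do not prevent this divergence.
Their qualification condition holds because $\K=\HH$. By Lemma
\ref{radial}(iii), $\Sf=\{0\}$, and the Fitzpatrick transform satisfies
\[
\mathcal F_f(0,p)=\sup_y\{\ip py-\ip{By}y\}\le C(\|p\|^2+\|p\|^3).
\]
The geometric assumption of \cite{BMRT} reads here
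$\sum\mu_n\mathcal F_f(0,2p/\beta_n)<\infty$ for all $p$. Its terms are
$O(\mu_n/\beta_n^2)=O(\lambda_n^2)$, so it holds whenever
$\sum\lambda_n^2<\infty$.
\end{remark}

\subsection{Failure on a bounded set}

By Remark \ref{finite}, a counterexample on $\K=\R^d$ with $\alpha\le1/3$ must
have an unbounded orbit. In infinite dimension this is no longer so. Let
$L^2=L^2([1,2];\CC)$, with variable $\xi$ and real scalar product
$\ip xy=\re\int_1^2x\bar y\,d\xi$.

\begin{theorem}\label{ball}
Let the parameters satisfy {\rm(P)} and {\rm(S)}, with $\alpha>\sqrt5-2$. There
are a closed ball $\K\subset L^2$, bifunctions satisfying {\rm(A)}, and starting
points for which $\{x_n\}$ converges weakly to a point that does not solve
{\rm(\textbf{BEP})}.
\end{theorem}

\begin{proof}
By \eqref{root} we can fix $\tau>0$ so small that the functions
$q_n(\xi)=\sqrt{\Pi_{\alpha_n}(i\tau\xi)}-1$ converge uniformly on $[1,2]$ to a
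function $q$ with $\min\re q>0$. Put
\[
X_n(\xi)=e^{in\tau\xi},\qquad x_n=1+X_n,\qquad z_{n+1}=1+(1+q_n)X_{n+1}.
\]
Then $x_n\rightharpoonup1$ by the Riemann--Lebesgue lemma, and
\[
y_n-z_{n+1}=q_n(1+q_n)X_{n+1},\qquad z_{n+1}-x_{n+1}=q_nX_{n+1}.
\]

We treat both levels at once. Let $(\eta_n,\nu_n)$ be either $(1,1/\mu_n)$ or
$(1+q_n,1/\lambda_n)$, and let $\eta=\lim\eta_n$. Put $Z_n=\eta_nX_{n+1}$ and
$b_n=\nu_nq_nZ_n$. Uniformly in $l>n$, as $n\to\infty$,
\[
\ip{b_l-b_n}{Z_l-Z_n}=\nu_n\Lambda(l-n)+\nu_l\Lambda(n-l)+o(\nu_n+\nu_l),
\]
where $\Lambda(j)=\re\int q|\eta|^2(1-e^{-ij\tau\xi})\,d\xi$. As
$|j|\to\infty$, $\Lambda(j)$ tends to $\int(\re q)|\eta|^2\,d\xi>0$. This
handles all gaps $l-n$ larger than some $j_0$. For the finitely many gaps
$1\le j\le j_0$, we have $\nu_{n+j}/\nu_n\to1$ and
\[
\Lambda(j)+\Lambda(-j)=2\int(\re q)|\eta|^2(1-\cos j\tau\xi)\,d\xi>0 .
\]
Hence, for some $N$,
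\begin{equation}\label{pair}
\ip{b_l-b_n}{Z_l-Z_n}\ge c(\nu_n+\nu_l),\qquad l>n\ge N .
\end{equation}
Since $q_nZ_n\rightharpoonup0$, every fixed $y\in L^2$ also satisfies
\begin{equation}\label{far}
\ip{b_n}{1+Z_n-y}\ge c\nu_n\qquad\text{for all large }n .
\end{equation}

Consider the sets
\begin{align*}
M_f&=\{(0,0)\}\cup\bigl\{\bigl(x_{n+1},\,(z_{n+1}-x_{n+1})/\mu_n\bigr):n\ge N\bigr\},\\
M_g&=\{(0,0)\}\cup\bigl\{\bigl(z_{n+1},\,(y_n-z_{n+1})/\lambda_n-z_{n+1}\bigr):n\ge N\bigr\}.
\end{align*}
For $N$ large they are monotone, by \eqref{pair} and by \eqref{far} with $y=0$.
They satisfy \eqref{fin}, by \eqref{far}. In the case of $M_g$, the extra term
$-z_{n+1}$ is harmless because it is bounded while $1/\lambda_n\to\infty$. Lemma
\ref{ext} gives two bifunctions $f$ and $g_0$ on $L^2\times L^2$. Put
$g(x,y)=g_0(x,y)+\ip x{y-x}$. Then (A) and \eqref{incl} hold, and Lemma
\ref{tail} applies.

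Finally, restrict $f$ and $g$ to a closed ball $\K$ centred at $0$ that contains
all the $x_n$ and $z_n$. Assumption (A) and the relations \eqref{algo} persist.
Since $f(0,\cdot)\ge0$ and $g(0,\cdot)\ge0$, the unique solution is $0$, whereas
$x_n\rightharpoonup1$.
\end{proof}

\subsection{The critical growth of the upper level}

We now show that the exponent \eqref{astar} is exact in every regime. When
$\theta$ is small, the orbits of Theorem \ref{plane} are not the extremal ones.
We replace them by orbits that turn more and more slowly and grow like
$\exp(cn^{1-\theta})$.

\begin{theorem}\label{class}
Let $\alpha_n\equiv\alpha\in[0,1]$ and $\lambda_n=n^{-\theta}$ with
$0<\theta\le1$. Suppose that $\liminf\lambda_n\beta_n>0$ and
$\beta_{n+1}/\beta_n=1+O(1/n)$. For $a\ge0$ the following are equivalent:
\begin{itemize}
\item[(i)] in every Hilbert space, for every problem satisfying {\rm(A)} and
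{\rm(G$_a$)} and all starting points, \IPSA{} converges strongly to the
solution;
\item[(ii)] $a<a^*(\alpha,\theta)$.
\end{itemize}
If $a\ge a^*(\alpha,\theta)$, there is such a problem with an orbit satisfying
$\|x_n\|\to\infty$. It can be taken in $L^2$ when $\alpha=1/3$ and $\theta<3/4$,
and in $\R^2$ in all other cases.
\end{theorem}

\begin{proof}
Theorem \ref{conv}(c) shows that (ii) implies (i). Since (G$_a$) weakens as $a$
increases, it remains to give an example with $a=a^*$ for each
$\alpha>\sqrt5-2$. Theorem \ref{plane} does so when $a^*=0$ or $a^*=\theta$. Two
cases are left.

In both of them we choose $\sigma_n$ and set $x_1=1$ and
$x_{n+1}=e^{\sigma_n}x_n$. Then, for $n\ge2$,
\[
y_n=\pi_nx_{n+1},\qquad
\pi_n=(1+\alpha-\alpha e^{-\sigma_{n-1}})e^{-\sigma_n}.
\]
Note also that $\mu_{n+1}/\mu_n=1+O(1/n)$.

\medskip\noindent\underline{Case 1:} $\sqrt5-2<\alpha<\frac13$ and
$\theta<\frac12$. In $\CC$, take
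\[
\tau_n=n^{-\theta/2},\qquad\sigma_n=\varepsilon_\alpha\tau_n^2+i\tau_n,\qquad
q_n=\sqrt{\pi_n}-1,\qquad z_{n+1}=(1+q_n)x_{n+1}.
\]
Then \eqref{share} holds, $\lambda_n=\tau_n^2$, and $n\tau_n^3\to\infty$. Since
$\pi_n=\Pi_\alpha(\sigma_n)+O(\tau_n/n)$, expansion \eqref{root} gives
\[
\re q_n\sim\tfrac{1+\alpha}2\,\varepsilon_\alpha\tau_n^2,\qquad
q_n=O(\tau_n),\qquad q_{n+1}-q_n=O(\tau_n/n).
\]
For both choices in \eqref{data} we deduce
$\log(r_{n+1}/r_n)\sim\varepsilon_\alpha\tau_n^2$ and
\[
\frac{|m_{n+1}-m_n|}{\min\{\re m_n,\re m_{n+1}\}\log(r_{n+1}/r_n)}
=O\Bigl(\frac1{n\tau_n^3}\Bigr)\to0 .
\]
Lemma \ref{radial} gives monotone maps $A$ and $B$ vanishing at $0$. The map $A$
is strongly monotone, since $\re q_n/\lambda_n$ has a positive limit. We have
$|q_n/\lambda_n|=O(n^{\theta/2})$ and $\log|z_{n+1}|\ge cn^{1-\theta}$. So
$g=f_A$ satisfies (G$_a$) with $a=\theta/(2(1-\theta))$. Lemma \ref{tail},
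applied with $f=f_B$, completes this case.

\medskip\noindent\underline{Case 2:} $\alpha=\frac13$ and $\theta<\frac34$. In
$L^2$, take
\[
\tau_n=n^{-\theta/4},\qquad\sigma_n(\xi)=\tau_n^4+i\tau_n\xi,\qquad
z_{n+1}=\frac{y_n}{1+\tau_n^4-6i\tau_n^3}.
\]
Here $\lambda_n=\tau_n^4$ and $n\tau_n^5\to\infty$. We have
$x_{n+1}=\varrho_ne^{i\phi_n\xi}$, where
$\varrho_n=\exp\sum_{j\le n}\tau_j^4$ and $\phi_n=\sum_{j\le n}\tau_j$. All
estimates below are uniform in $\xi\in[1,2]$.

\smallskip\noindent\textbf{Step 1: Expansion.} We can write
$z_{n+1}-x_{n+1}=(\psi_n-\frac23i\tau_n\xi)\,x_{n+1}$, where
$\psi_n(\xi)=\Psi(\tau_n,\tau_{n-1},\xi)$ and
\[
\Psi(\tau,s,\xi)=\frac{(4-e^{-s^4-is\xi})\,e^{-\tau^4-i\tau\xi}}
{3(1+\tau^4-6i\tau^3)}-1+\tfrac23i\tau\xi .
\]
From $\Pi_{1/3}(\sigma)=1-\frac23\sigma+\frac29\sigma^3-\frac16\sigma^4+O(|\sigma|^5)$
we obtain
\[
\Psi(\tau,\tau,\xi)=O(\tau^3),\qquad
\re\Psi(\tau,\tau,\xi)=\bigl(4\xi-\tfrac53-\tfrac16\xi^4\bigr)\tau^4+O(\tau^5).
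\]
The coefficient of $\tau^4$ is concave in $\xi$. It equals $13/6$ at $\xi=1$ and
$11/3$ at $\xi=2$. By Taylor's formula,
$\Psi=\tau^3\Psi_1(\tau,\xi)+(s-\tau)\Psi_2(\tau,s,\xi)$ with $\Psi_1$ and
$\Psi_2$ smooth. The first and second differences of $\{\tau_n\}$ are
$O(\tau_n/n)$ and $O(\tau_n/n^2)$. Therefore, for large $n$,
\begin{equation}\label{psi}
\re\psi_n\ge2\tau_n^4,\qquad\psi_n=O(\tau_n^3),\qquad
\psi_{n+1}-\psi_n=O(\tau_n^3/n).
\end{equation}

\smallskip\noindent\textbf{Step 2: The upper level.} We have
$y_n-z_{n+1}=\lambda_nm_nz_{n+1}$ with $m_n=1-6i/\tau_n$. Put
$r_n=\|z_{n+1}\|$. By Step 1,
$\log(r_{n+1}/r_n)=\tau_{n+1}^4+O(\tau_n/n)\sim\tau_n^4$. On the other hand,
$|m_{n+1}-m_n|=O(1/(n\tau_n))=o(\tau_n^4)$. Lemma \ref{radial} gives a strongly
monotone map $A$ with $Az_{n+1}=m_nz_{n+1}$ for large $n$. Since
$|m_n|=O(n^{\theta/4})$ and $\log r_n\ge cn^{1-\theta}$, the bifunction $g=f_A$
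satisfies (G$_a$) with $a=\theta/(4(1-\theta))$.

\smallskip\noindent\textbf{Step 3: The lower level.} Put $p_n=\tau_n^4/\mu_n$
and $\omega_n=2\tau_n/(3\mu_n)$, and split
\[
\frac{z_{n+1}-x_{n+1}}{\mu_n}=\widetilde m_nx_{n+1}+b_n,\qquad
\widetilde m_n=\frac{\psi_n-\tau_n^4}{\mu_n},\qquad
b_n=(p_n-i\omega_n\xi)\,x_{n+1}.
\]
By \eqref{psi}, $\re\widetilde m_n\ge p_n$ and
$\widetilde m_{n+1}-\widetilde m_n=O(\tau_n^3/(n\mu_n))=o(p_n\tau_n^4)$. Lemma
\ref{radial}, with radii $\varrho_n$, gives a smooth monotone map $B$ with
$B0=0$ and $Bx_{n+1}=\widetilde m_nx_{n+1}$ for large $n$.

For the vectors $b_n$ we use the decay of
$\Gamma(\phi)=\int_1^2\cos(\phi\xi)\,d\xi$. Let $l>n$ and
$\phi=\phi_l-\phi_n$. Direct computation gives
\begin{equation}\label{corr}
\begin{split}
\ip{b_l-b_n}{x_{l+1}-x_{n+1}}={}&(p_l\varrho_l-p_n\varrho_n)(\varrho_l-\varrho_n)\\
&+\varrho_n\varrho_l\bigl[(p_n+p_l)(1-\Gamma(\phi))
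+(\omega_l-\omega_n)\Gamma'(\phi)\bigr].
\end{split}
\end{equation}
The increments of $\log(p_n\varrho_n)$ are $\tau_{n+1}^4+O(1/n)$, which is
eventually positive. So the first term is nonnegative for large $n$. To treat
the bracket, note that
\[
|\phi\,\Gamma'(\phi)|\le C(1-\Gamma(\phi))\qquad\text{for all }\phi>0 .
\]
Indeed, both sides are of order $\phi^2$ near $0$. Away from $0$, the left side
is bounded, by integration by parts, while $1-\Gamma$ is positive and tends to
$1$. Next, $\omega_{j+1}/\omega_j=1+O(1/j)$ implies
$|\omega_l-\omega_n|\le C(\omega_n+\omega_l)(l-n)/l$; this follows by summation
if $l\le2n$ and is trivial otherwise. Since
$\omega_n+\omega_l\le(p_n+p_l)\tau_l^{-3}$ and $l-n\le\phi/\tau_l$, we obtain
\[
|(\omega_l-\omega_n)\Gamma'(\phi)|
\le\frac C{l\tau_l^4}\,(p_n+p_l)(1-\Gamma(\phi)).
\]
As $l\tau_l^4\to\infty$, the quantity \eqref{corr} is nonnegative for all
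$l>n\ge N$, once $N$ is large.

Since $\ip{b_n}{x_{n+1}}=p_n\varrho_n^2\ge0$, the set
$\{(0,0)\}\cup\{(x_{n+1},b_n):n\ge N\}$ is monotone. It satisfies \eqref{fin},
because
\[
\ip{b_n}{y-x_{n+1}}\le p_n\varrho_n\bigl(C\tau_n^{-3}\|y\|-\varrho_n\bigr)<0
\]
for each fixed $y$ and all large $n$. Let $f_0$ be the bifunction given by Lemma
\ref{ext}, and put $f=f_0+f_B$. Then $0\in\Sf$, so (A) holds, and \eqref{incl}
holds for large $n$. Lemma \ref{tail} completes the proof.
\end{proof}

\section{Numerical example}

One of the experiments in \cite{BMRT} uses $\lambda_n=1/n$ and $\beta_n=1+n$.
For these parameters and constant inertia, our results give the following
picture.
\begin{center}
\begin{tabular}{ll}
\hline
Inertia & Strong convergence is guaranteed\\
\hline
$0\le\alpha\le\sqrt5-2$ & under (A) alone\\
$\sqrt5-2<\alpha\le1/3$ & under (A) and (G$_a$) if and only if $a<1$\\
$1/3<\alpha\le1$ & not even for $g(x,y)=\ip x{y-x}$\\
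\hline
\end{tabular}
\end{center}
In the test problem of \cite{BMRT} the operator $A^g$ is linear, so convergence
holds there for every $\alpha\le1/3$.

A divergent instance with $\alpha=1/4$ can be checked by hand. Take
$e^{-\sigma}=0.94+0.34i$. Then, exactly,
\[
|e^{-\sigma}|^2=0.9992,\qquad\Pi_{1/4}(\sigma)=0.983+0.2652i .
\]
For $|\Pi-1|<1$, the inequality $\re\sqrt\Pi>1$ is equivalent to
$(\im\Pi)^2>4(1-\re\Pi)$. Here it reads $0.07033104>0.068$, so \eqref{choice}
holds. The proof of Theorem \ref{plane} yields a smooth planar problem
satisfying (A) and (G$_1$), and an orbit with $\|x_n\|^2=0.9992^{-n}$ for all
large $n$.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{boot}
Let $0<\theta\le1$, $k>1$, $k'=k/(k-1)$ and
$0\le a<\theta/\max\{1,k(1-\theta)\}$. Suppose that numbers $s_n\ge1$ satisfy,
for all large $n$, both $s_{n+1}\le s_n+C$ and
\[
s_{n+1}\le s_n+C(n^{-\theta}s_n^a)^{k'}-cn^{-\theta}
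\qquad\text{whenever }s_n\ge s_* .
\]
Then $\{s_n\}$ is bounded.
\end{lemma}

\begin{proof}
Let $b_0=\inf\{b\ge0:s_n=O(n^b)\}$, so that $b_0\le1$. If $ab_0<\theta/k$, then
$(n^{-\theta}s_n^a)^{k'}=o(n^{-\theta})$. For large $n$ the sequence then
decreases whenever $s_n\ge s_*$, and so it is bounded.

Otherwise $a>0$ and $0<b_1\le b_0\le1$, where $b_1=\theta/(ka)$. The affine
function $\Phi(b)=1+k'(ab-\theta)$ satisfies $\Phi(b_1)=1-\theta<b_1$ and
$\Phi(1)<1$, by the assumption on $a$. Hence $\Phi(b_0)<b_0$. Choose $b>b_0$ and
$b'\in(0,b_0)$ with $\Phi(b)<b'$. The increments of $\max\{s_n,s_*+C\}$ are then
bounded above by a constant times $n^{b'-1}$. So $s_n=O(n^{b'})$, which
contradicts the definition of $b_0$.
\end{proof}

In the next lemma $\HH$ is $\CC$ or $L^2$. A \emph{multiplier} $m$ is a complex
number or, for $L^2$, a continuous complex function on $[1,2]$. We write $|m|$
for its maximum modulus and $\underline m$ for the minimum of its real part.

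\begin{lemma}\label{radial}
Suppose that, for large $n$, the numbers $r_n>0$ increase strictly to $\infty$
and the multipliers $m_n$ satisfy $\underline m_n>0$ and
\begin{equation}\label{slow}
|m_{n+1}-m_n|=o\bigl(\min\{\underline m_n,\underline m_{n+1}\}
\log(r_{n+1}/r_n)\bigr).
\end{equation}
Then there are an index $N$ and a monotone $C^\infty$ map $T:\HH\to\HH$ such
that
\begin{itemize}
\item[(i)] $Tx=m_Nx$ if $\|x\|\le r_N$, and $Tx=m_nx$ if $\|x\|=r_n$ with
$n\ge N$;
\item[(ii)] $\|Tx\|\le\max\{|m_n|,|m_{n+1}|\}\|x\|$ if
$r_n\le\|x\|\le r_{n+1}$ with $n\ge N$;
\item[(iii)] $\ip{Tx}x\ge c\min\{\|x\|^2,\|x\|^{3/2}\}$ for all $x$;
\item[(iv)] $T$ is strongly monotone if $\liminf\underline m_n>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $N$ so that the hypotheses hold for $n\ge N$, with the factor $o(1)$ in
\eqref{slow} at most $1/4$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$
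near $0$ and to $1$ near $1$, with $|\chi'|\le2$. Write $s_n=\log r_n$. Put
$m(s)=m_N$ for $s\le s_N$, and
\[
m(s)=m_n+\chi\Bigl(\frac{s-s_n}{s_{n+1}-s_n}\Bigr)(m_{n+1}-m_n)
\qquad\text{for }s_n\le s\le s_{n+1},\ n\ge N .
\]
Then $m$ is smooth and $|m'(s)|\le\frac12\underline m(s)$. The map
$Tx=m(\log\|x\|)\,x$, with $T0=0$, is smooth and satisfies (i) and (ii). For
$x\ne0$ and $s=\log\|x\|$,
\[
\ip{DT(x)h}h=\ip{m(s)h}h+\frac{\ip xh}{\|x\|^2}\ip{m'(s)x}h
\ge\tfrac12\,\underline m(s)\|h\|^2 .
\]
This proves monotonicity and (iv). Finally, $e^{s/2}\re m(s)$ is nondecreasing
in $s$, which gives (iii).
\end{proof}

The last lemma rests on the following theorem of Bauschke and Wang
\cite[Section 5]{BW}; see also \cite[Chapter 20]{BC}. Let
$M\subset\HH\times\HH$ be nonempty and monotone. Let
$F(x,p)=\sup_{(y,b)\in M}\{\ip xb+\ip yp-\ip yb\}$ be its Fitzpatrick function,
let $F^*$ be the Fenchel conjugate, and put $F^\sharp(x,p)=F^*(p,x)$. Then the
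function
\[
\Theta(\zeta)=\inf_{\zeta_1+\zeta_2=2\zeta}
\Bigl\{\tfrac12F(\zeta_1)+\tfrac12F^\sharp(\zeta_2)
+\tfrac18\|\zeta_1-\zeta_2\|^2\Bigr\},\qquad\zeta\in\HH\times\HH,
\]
satisfies $\Theta^*(p,x)=\Theta(x,p)$. Moreover, the set
$\{(x,p):\Theta(x,p)=\ip xp\}$ contains $M$ and is the graph of a maximally
monotone operator.

\begin{lemma}\label{ext}
Let $M\subset\HH\times\HH$ be monotone, with $(0,0)\in M$ and
\begin{equation}\label{fin}
\sup_{(x,b)\in M}\ip b{y-x}<\infty\qquad\text{for every }y\in\HH .
\end{equation}
Then there is a monotone equilibrium bifunction $f$ on $\HH\times\HH$ such that
$A^f$ has nonempty values and $b\in A^f(x)$ for all $(x,b)\in M$.
\end{lemma}

\begin{proof}
Let $T$ be the maximally monotone operator just described. Since $(0,0)\in M$,
we have $F\ge0$, and so $F^\sharp(0,0)\le0$. By \eqref{fin},
$\Theta(y,0)\le\frac12F(2y,0)+\frac12\|y\|^2<\infty$ for all $y$. For $b\in Tx$,
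the Fenchel--Young inequality gives
\[
\ip by\le\Theta(y,0)+\Theta^*(b,x)=\Theta(y,0)+\ip bx .
\]
Fix $y_0\in\HH$. For $t>0$, Minty's theorem provides $x_t$ and $b_t\in Tx_t$
with $x_t+tb_t=y_0$. Then $\ip{b_t}{y-y_0}\le\ip{b_t}{y-x_t}\le\Theta(y,0)$ for
every $y$. By the uniform boundedness principle $\{b_t\}$ is bounded, so
$x_t\to y_0$ as $t\to0$. The graph of $T$ is sequentially strong--weak closed,
and hence $Ty_0\ne\emptyset$.

Thus $T$ is defined everywhere. It is therefore locally bounded and has weakly
compact values \cite[Chapters 20 and 21]{BC}. Put
$f(x,y)=\max_{b\in Tx}\ip b{y-x}$. This bifunction is finite and monotone,
vanishes on the diagonal, and is convex and continuous in $y$. It is upper
semicontinuous in $x$, by local boundedness and the closedness of the graph.
Finally, $Tx\subset A^f(x)$ for all $x$.
\end{proof}

\end{document}
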